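# Hyperbolic Geometry Makes Karcher-Flow Recall Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory is expected to settle. The Karcher-flow model of Wu et al. (2026) stores patterns far from the origin of hyperbolic space and recalls them by repeated averaging. We ask what it does when the evidence is ambiguous. First, we prove that recall with $M$ well-separated patterns has topological entropy at least $\log(M-1)$, in every dimension $d\ge2$ and under explicit conditions. Next, we show that this bound is attained in the plane, where all $M$ basins of attraction share one boundary. Finally, we identify the large-radius limit of the associated decoder with a classical map of Laguerre. In two dimensions, the limiting directions equidistribute around the mean that the decoder should compute. In three dimensions, at most $4k+1$ weighted patterns make it stably follow any prescribed fixed-point-free map on $k$ states.

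## 1 Introduction

Recall in a modern Hopfield network decreases an energy (Ramsauer et al., 2021). An ambiguous query may end at a mixture of memories, but it cannot cycle or wander chaotically.

Wu et al. (2026) move this network to hyperbolic space. They replace the Euclidean average by a step of Karcher's iteration for the Fréchet mean, and use that step both for recall and for Bayesian decoding. Their analysis favors patterns of large radius, and it treats one update of a query close to one pattern. This leaves three questions about that regime: **(i)** whether ambiguous queries settle, **(ii)** how the memories divide such queries among themselves, and **(iii)** what the decoder does with a diffuse posterior.

For **(i)**, we show that well-separated storage forces chaos. Recall preserves a shell around the origin, and the only fixed points in this shell are the $M$ memories. The topology of the shell then requires entropy at least $\log(M-1)$.

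For **(ii)**, we give a complete description in the plane at large radius. The entropy equals $\log(M-1)$. Arbitrarily small perturbations of any undecided query in the shell recall every one of the $M$ memories.

For **(iii)**, we compute the limit of the Karcher step as the patterns recede. Its action on directions is the same for every fixed step size, and in dimension three it is a rational map of the Riemann sphere. This lets us store attracting sequences in a rule that only averages with fixed positive weights.

Earlier analyses of this iteration give step sizes that guarantee descent (Afsari et al., 2013; Balasubramanian and Shi, 2026), and failure at larger steps has been observed numerically (Wilson and Leimeister, 2018). To our knowledge, the dynamics beyond the convergent regime has not been described.

**Organization.** Section 2 defines the two iterations and Section 3 lists our tools. Section 4 states the results, Section 5 gives examples, and Section 6 discusses consequences. Limitations, notation, related works and full proofs are in Appendices A–D.

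## 2 Recall and Decoding

Let $\mathbb H^d$, $d\ge2$, be the hyperboloid of curvature $-1$, with Lorentz product $\langle\cdot,\cdot\rangle$ and origin $o$. The point $v=(\cosh t,\ z\sinh t)$ has *radius* $t$ and *direction* $z\in S^{d-1}$. The patterns $\xi_1,\dots,\xi_M$ have radii $r_\mu$ and distinct directions $\zeta_\mu$. We write $\mathrm{Log}_v=\mathrm{Exp}_v^{-1}$.

For a probability vector $w$ and a step size $\eta\in(0,1]$, the Karcher step is

$$K^\eta_w(v)=\mathrm{Exp}_v(\eta X),\qquad X=\sum_\mu w_\mu\,\mathrm{Log}_v\xi_\mu .$$

**Recall.** The Karcher-flow model (Wu et al., 2026, Section 4.3) recomputes the weights at each step:

$$H(v)=K^1_{w(v)}(v),\qquad w_\mu(v)=\frac{e^{\beta\langle v,\xi_\mu\rangle}}{\sum_\nu e^{\beta\langle v,\xi_\nu\rangle}} .$$

After lengths are rescaled, their model at curvature $\kappa$ is the case $\beta=1/|\kappa|$.

**Decoding.** The decoder (Wu et al., 2026, Section 4.2) fixes the weights at a posterior $p$ and iterates $T=K^\eta_p$. They take $\eta=1$. The only fixed point of $T$ is the weighted Fréchet mean, the minimizer of $\sum_\mu p_\mu\operatorname{dist}(v,\xi_\mu)^2$.

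## 3 Preliminary on Geometry and Dynamics

**Hyperbolic geometry.** We use three standard facts.

- **(G1)** $\mathrm{Log}_v$ is 1-Lipschitz.
- **(G2)** $\mathrm{Exp}_v$ is $(\sinh a/a)$-Lipschitz on the tangent ball of radius $a$.
- **(G3)** Let $\rho=\operatorname{dist}(v,\xi)$. The Hessian of $\rho^2/2$ in $v$ is $-\nabla\mathrm{Log}_v\xi$. It has eigenvalue $1$ along $\mathrm{Log}_v\xi$ and $\rho\coth\rho\in[1,1+\rho]$ on the orthogonal complement.

**Entropy.** The topological entropy $h(F)$ of a continuous self-map of a compact space is the exponential growth rate of the number of distinguishable orbit segments. By the variational principle, it is unchanged by restriction to a closed invariant set that carries all invariant measures. We also use the following theorems.

- **Lefschetz–Hopf.** Suppose $F$ maps a compact manifold into its interior and has finitely many fixed points. Then their indices sum to the alternating sum of the traces of $F$ on real homology.
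- **Yomdin (1987).** For a $C^\infty$ self-map $F$ of a closed manifold, $h(F)$ is at least the logarithm of the spectral radius of $F$ on real homology.
- **Shub and Sullivan (1974).** If $F$ is $C^1$ and $x$ is an isolated fixed point of every $F^n$, then the indices of $F^n$ at $x$ are bounded in $n$.

## 4 Dynamics of the Karcher Flow

### 4.1 Storage Forces Chaos

Let $r=\min_\mu r_\mu$ and $\bar r=\max_\mu r_\mu$. Define the shell $\mathcal A=\{v: r/2\le t\le5r\}$.

**Assumption 4.1 (Separated patterns).**

- **(A1)** $|\zeta_\mu-\zeta_\nu|\ge7e^{-r/4}$ for all $\mu\ne\nu$.
- **(A2)** $\bar r\le\frac32r-\log(2r)$.
- **(A3)** $\beta e^r\ge\log M+3r$.

Condition (A1) forces $r>5$, and then (A2) is automatic for equal radii. For fixed directions, fixed $\beta>0$ and equal radii, all three conditions hold once $r$ is large.

**Theorem 4.2.** *Let $d\ge2$ and $M\ge3$, and suppose Assumption 4.1 holds.*

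1. *$H$ maps $\mathcal A$ into its interior.*
2. *$H$ has exactly $M$ fixed points in $\mathcal A$. The $\mu$-th lies within $e^{-r}$ of $\xi_\mu$ and attracts the closed unit ball $B_\mu$ around $\xi_\mu$.*
3. *Let $J$ be the compact set of undecided queries, those in $\mathcal A$ whose orbits converge to none of these fixed points. Then $J$ contains infinitely many periodic orbits, and*

$$h(H|_J)\ \ge\ \log(M-1).$$

*Proof sketch.* Either one weight dominates and the query lands next to a memory, or the query sees all patterns in nearly the same direction. In the second case the vectors $\mathrm{Log}_v\xi_\mu$ hardly cancel, so the step crosses the central region and emerges in the shell again. The shell is homotopy equivalent to a sphere. By the Lefschetz formula, $M$ attracting fixed points force degree $\pm(M-1)$, and Yomdin's theorem converts degree into entropy. See Appendix D.1. ∎

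**Remark 4.3.** No constant depends on the dimension. Under an energy-decreasing rule, saddles between the memories balance the index count. Here all other fixed points lie in the hole of the shell, which a query in $\mathcal A$ never enters.

### 4.2 The Karcher Step at Large Radius

For the rest of Section 4, the directions are fixed, all patterns have radius $r$, and $r\to\infty$.

**Definition 4.4 (Laguerre map).** For a direction $z\notin\{\zeta_1,\dots,\zeta_M\}$, let $\pi_z$ be stereographic projection from $z$. Set

$$R_w(z)=\pi_z^{-1}\Big(\sum_\mu w_\mu\,\pi_z(\zeta_\mu)\Big).$$

Similarities commute with averaging, so any Möbius map sending $z$ to infinity can replace $\pi_z$. For $d=2,3$, a complex coordinate therefore gives

$$\frac1{R_w(z)-z}=\sum_\mu\frac{w_\mu}{\zeta_\mu-z}.\tag{4.1}$$

For positive weights, this is a rational map of degree $M-1$.

**Proposition 4.5.** *Fix $\eta\in(0,1]$, $a>0$, and a compact set $Q$ of directions avoiding the $\zeta_\mu$. Let $z'$ and $t'$ be the direction and radius of $K^\eta_w(v)$, and put $t^+=\eta(t+r)-t$. There is a function $U_w(z)$, smooth in $z$, $w$ and the $\zeta_\mu$, such that*

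$$z'\to R_w(z),\qquad t'-t^+\to U_w(z)\qquad(r\to\infty).$$

*The convergence includes first derivatives in $(z,t,w)$. It is uniform over $z\in Q$, all probability vectors $w$, and all $t$ with $\min(t,t^+)\ge ar$.*

The proof is in Appendix D.2. Put $r_\eta=\eta r/(2-\eta)$ and $u=t-r_\eta$. Then $t^+-r_\eta=(\eta-1)u$, so the decoder converges to the map

$$(z,u)\longmapsto\big(R_p(z),\ (\eta-1)u+U_p(z)\big).\tag{4.2}$$

A smaller fixed step size changes the radius of the motion, but leaves the limiting motion of directions unchanged.

### 4.3 Ambiguous Queries in the Plane

Let $\Sigma$ be the space of sequences $(j_n)_{n\ge0}$ in $\{1,\dots,M\}$ with $j_{n+1}\ne j_n$.

**Theorem 4.6.** *Let $d=2$, $M\ge3$ and $\beta>0$. For all sufficiently large $r$:*

1. *$J$ is homeomorphic to $\Sigma\times[0,1]$. The map $H$ sends the arc labeled by a sequence into the arc labeled by its shift.*
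2. *$h(H|_J)=\log(M-1)$.*
3. *$J$ has area zero and is the boundary in $\mathcal A$ of each of the $M$ basins.*

*Proof sketch.* Undecided queries lie in $M$ thin layers, one between each pair of neighboring memories. The image of each layer crosses every other layer once. A contraction on sequences of coordinates produces one orbit for each itinerary and initial radius. See Appendix D.3. ∎

**Remark 4.7.** Part 2 shows that Theorem 4.2 is sharp for every $M$. The common boundary in part 3 is the Wada property (Kennedy and Yorke, 1991). A query that is nearly tied between two neighbors can end at any stored memory.

### 4.4 The Decoder

**Theorem 4.8.** *Let $\eta\in(0,1]$ and $0<p_\mu<1/2$ for all $\mu$. Let $\xi^*_r$ be the weighted Fréchet mean.*

1. *For every $d\ge2$, $\xi^*_r$ tends to a point $\xi^*_\infty\in\mathbb H^d$. For all large $r$, almost every orbit of $T$ fails to converge.*
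2. *Let $d=2$, and let $\omega$ be the law of the endpoint of a uniformly random geodesic ray from $\xi^*_\infty$. Start $T$ at radius $r_\eta$ and direction $z$, and let $z_i^{(r)}$ be the direction after $i$ steps. For almost every $z$ and every continuous $\varphi$,*

$$\lim_{n\to\infty}\lim_{r\to\infty}\frac1n\sum_{i<n}\varphi\big(z^{(r)}_i\big)=\int\varphi\,d\omega .$$

The proof is in Appendix D.4. Part 1 shows that the convergence stated by Wu et al. (2026, Section 4.2) needs a restriction on the spread of the patterns. Part 2 shows that the limiting mean is still encoded in the statistics of the orbit, since $\omega$ determines $\xi^*_\infty$.

With one more dimension, the attractors of the decoder can be prescribed.

**Theorem 4.9.** *Let $d=3$. Let $a_1,\dots,a_k$ be distinct directions, and let $f$ be any self-map of $\{1,\dots,k\}$ without fixed points. There are $M\le4k+1$ pattern directions and positive weights $p$ with the following property.*

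*For every $\eta\in(0,1]$, every $\varepsilon>0$ and all sufficiently large $r$, there are disjoint compact sets $V_1,\dots,V_k\subset\mathbb H^3$ with nonempty interiors, such that the directions in $V_j$ are within $\varepsilon$ of $a_j$ and*

$$T(V_j)\subset\operatorname{int}V_{f(j)} .$$

*Each cycle of $f$ carries an attracting periodic orbit of $T$ with the same period. Every orbit in $\bigcup_jV_j$ tends to one of these.*

*For given $\varepsilon$ and with more patterns allowed, the same conclusions hold for the recall map $H$, with $r$ large and then $\beta>0$ small.*

*Proof sketch.* By (4.1), the conditions $R_p(a_j)=a_{f(j)}$ and $R_p'(a_j)=0$ are linear in the measure $\sum_\mu p_\mu\delta_{\zeta_\mu}$. A probability measure can always satisfy them, because the real part of a nonconstant rational function is unbounded above. Proposition 4.5 transfers the resulting contraction to finite radius. See Appendix D.5. ∎

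**Remark 4.10.** The construction needs linearly many patterns, since $R_p$ has at most $2M-4$ critical points. In Euclidean space the same decoder is $v\mapsto(1-\eta)v+\eta\sum_\mu p_\mu\xi_\mu$, which always converges.

## 5 Worked Examples

**Orthogonal patterns.** Take $\beta=1$ and $M$ mutually orthogonal directions at a common radius $r\ge6.4$. Assumption 4.1 holds whenever $3\le M\le\min(d,e^{580})$. For comparison, the simulations of Wu et al. (2026) use radii up to 6.

**Regular polygons.** For the $M$-th roots of unity with equal weights, (4.1) gives $R(z)=z^{1-M}$. The limiting decoder multiplies angles by $-(M-1)$.

**A bipyramid.** In $\mathbb H^3$, give weight $1/3$ to each of the directions $0$ and $\infty$, and $1/9$ to each cube root of unity. Then

$$R(z)=\frac{z(2-z^3)}{2z^3-1},\qquad R'(z)=-\frac{2(z^3+1)^2}{(2z^3-1)^2}.$$

Every critical point maps to a fixed point of multiplier $-8$. Hence the Julia set is the whole sphere (Milnor, 2006, §14).

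**The icosahedron.** Equal weights on the twelve vertices give the degree-11 map that Doyle and McMullen (1989) used to solve the quintic. It has ten superattracting 2-cycles, formed by opposite face centers. By the argument of Appendix D.5, the decoder has ten corresponding attracting 2-cycles for all large $r$.

## 6 Discussion

**Capacity and chaos.** A large radius makes room for many patterns, and it also creates the invariant shell. The topological step in our proof uses nothing else about the model. Any smooth recall rule that maps a shell into its interior, and has only $M$ attracting fixed points there, has entropy at least $\log(M-1)$.

**A rule that settles.** One can keep the weights and change the average. Put $Y=\sum_\mu w_\mu(v)\xi_\mu$ and $|Y|=\sqrt{-\langle Y,Y\rangle}$, and update to the Lorentz centroid $v'=Y/|Y|$ (Law et al., 2019). The function $\mathcal E(v)=\log\sum_\mu e^{\beta\langle v,\xi_\mu\rangle}$ is convex on $\mathbb R^{d+1}$. The usual mean-shift argument gives

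$$\mathcal E(v')-\mathcal E(v)\ge\beta\langle v'-v,Y\rangle=\beta|Y|\big(\cosh\operatorname{dist}(v,v')-1\big).$$

For $\beta>0$ this rule has a strict Lyapunov function, and so has zero entropy at every radius.

**Future Directions.** It remains to find the exact entropy for $d\ge3$ and the smallest radius at which chaos begins. Theorem 4.9 also suggests training the decoder as a sequence memory.

# Supplementary Materials

## A Limitations

Theorem 4.2 concerns undecided queries and is compatible with accurate recall near each pattern. In the plane at large radius, almost every query in the shell eventually settles. We do not determine the volume of $J$ for $d\ge3$. Theorems 4.6, 4.8 and 4.9 assume equal radii and give no explicit threshold for $r$. Theorem 4.8(2) takes the radius limit first, and does not assert ergodicity at finite radius. We report no numerical simulations.

## B Table of Notations

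| Symbol | Description |
|---|---|
| $t,\ z$ | Radius and direction of the query $v$ |
| $r_\mu,\ \zeta_\mu$ | Radius and direction of the pattern $\xi_\mu$ |
| $\rho_\mu$ | $\operatorname{dist}(v,\xi_\mu)$ |
| $X$ | Weighted average of the vectors $\mathrm{Log}_v\xi_\mu$ |
| $H,\ T$ | Recall map and decoder |
| $\mathcal A,\ J$ | Invariant shell and its undecided queries |
| $R_w,\ U_w$ | Limiting direction map and radial offset |

## C Related Works

**Associative memory.** Villatoro (2026) studies basins of Euclidean Hopfield retrieval under energy-decreasing discretizations. Balasubramanian and Shi (2026) study a manifold memory with flat local weights. They prove descent when the step size is below $2/\Lambda$, where $\Lambda$ bounds the Hessians of the half squared distances. In our regime these Hessians grow linearly in $r$.

**Gradient descent.** Afsari et al. (2013) give convergence conditions for the Karcher iteration, and Lou et al. (2020) give a different, convergent algorithm for the hyperbolic mean. The instability in Theorem 4.8(1) comes from the same Hessian growth that restricts the step size in the former work. Liang and Montúfar (2025) prove chaos for large-step gradient descent in matrix factorization.

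**The Laguerre map.** Definition 4.4 is Laguerre's center of mass with respect to a pole (Pólya and Szegő, 1976, Part V). For equal weights on the real line, Okamura and Otobe (2021) show that it exchanges the half-planes and that its square fixes the Cauchy maximum likelihood estimate. Our Blaschke product computation is a weighted form of their observation. The point $\xi_\infty^*$ is the conformal barycenter of Douady and Earle (1986). What we add is that this map governs the Karcher step. The sequence-space contraction in Appendix D.3 follows the anti-integrable method of Aubry and Abramovici (1990).

## D Proof of Main Text Results

### D.1 Proof of Theorem 4.2

Recall that $r>5$.

**Step 1: every $H(v)$ has radius at most $3\bar r<5r$.** If $t\le\bar r$, this follows from $|X|\le t+\bar r$.

Suppose $t>\bar r$. The nonzero vectors at $v$ whose geodesic rays meet the closed ball of radius $\bar r$ around $o$ form a convex circular cone. This cone contains $X$. So the ray along $X$ meets the ball, at a time in $[t-\bar r,t+\bar r]$. By (G1), $|X-\mathrm{Log}_vo|\le\bar r$, so $|X|$ lies in the same interval. Hence $H(v)$ is within $2\bar r$ of the ball.

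**Step 2: at most one pattern is close.** From now on, let $t\ge r/2$. Put $s_\mu=|z-\zeta_\mu|/2$. The law of cosines reads

$$\cosh\rho_\mu=(1-s_\mu^2)\cosh(t-r_\mu)+s_\mu^2\cosh(t+r_\mu).\tag{D.1}$$

We claim that $e^{\rho_\mu}\ge s_\mu^2e^x$, where $x=t+r_\mu$. This is trivial if $s_\mu^2e^x\le1$. Otherwise it follows from (D.1) and

$$\cosh(x+2\log s_\mu)-s_\mu^2\cosh x=\frac{1-s_\mu^4}{2s_\mu^2e^x}\le1-s_\mu^2 .$$

Define $q_\mu>0$ by $e^{\rho_\mu}=q_\mu^2e^{t+r/2}$. The claim gives $q_\mu\ge s_\mu e^{r/4}$. By (A1) and the triangle inequality,

$$q_\mu+q_\nu\ge3.5\qquad(\mu\ne\nu).\tag{D.2}$$

**Step 3: the case where some $q_\mu\le1.4$.** Every other $q_\nu$ is then at least $2.1$. Thus

$$\cosh\rho_\nu-\cosh\rho_\mu\ge\tfrac12\big(2.45\,e^{t+r/2}-1\big)\ge e^{t+r/2},$$

and therefore

$$1-w_\mu\le M\exp(-\beta e^{t+r/2}).\tag{D.3}$$

For any query, (G1) gives $|X-\mathrm{Log}_v\xi_\mu|\le2\bar r(1-w_\mu)$. Applying (G2) with $a=t+\bar r$ gives

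$$\operatorname{dist}(H(v),\xi_\mu)\le e^{t+\bar r}(1-w_\mu).\tag{D.4}$$

The function $t-\beta e^{t+r/2}$ decreases for $t\ge r/2$. Using (A2) and (A3), we conclude that

$$\operatorname{dist}(H(v),\xi_\mu)<Me^{2r-\beta e^r}\le e^{-r}.$$

**Step 4: the case where all $q_\mu>1.4$.** Now every $\rho_\mu$ exceeds $\rho_0=t+r/2+c$, where $c=\log1.96>0.67$. Let $\theta_\mu$ be the angle at $v$ between $o$ and $\xi_\mu$, so that $\cos\theta_\mu=\partial_t\rho_\mu$. Subtracting from (D.1) its $t$-derivative gives

$$\tfrac12e^{\rho_\mu}(1-\cos\theta_\mu)\le\cosh\rho_\mu-\sinh\rho_\mu\cos\theta_\mu\le e^{\bar r-t}.$$

By (A2), $1-\cos\theta_\mu\le e^{r-2t}/(1.96r)$. Since $\rho_0e^{-2t}$ decreases in $t$,

$$\rho_\mu\cos\theta_\mu\ge\rho_0-\frac{r+c}{1.96r}\ge\rho_0-0.58>t+\frac r2 .$$

So the component of $X$ toward $o$ exceeds $t+r/2$. In particular $H(v)\ne v$. By (G1),

$$\operatorname{dist}(H(v),o)\ge|X-\mathrm{Log}_vo|>r/2 .$$

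Steps 1, 3 and 4 prove part 1. They also show that every fixed point in $\mathcal A$ is within $e^{-r}$ of a pattern.

**Step 5: contraction near a pattern.** On $B_\mu$ we have $q_\mu\le1$. So these balls are disjoint by (D.2), and each is mapped into its interior by Step 3. On $B_\mu$ we also have $e^{t+r/2}\ge4e^r$ and $\rho_\nu\le3r$ for all $\nu$. The latter gives $|\nabla\log w_\nu|\le\beta e^{3r}$.

Write $X=X_0+E$, where

$$X_0=\mathrm{Log}_v\xi_\mu,\qquad E=\sum_{\nu\ne\mu}w_\nu(\mathrm{Log}_v\xi_\nu-X_0).$$

By (G1) and (G3), each bracket and its covariant derivative have norm at most $3r$. Then (D.3) and (A3) yield

$$|E|,\ \|\nabla E\|\ \le\ 3r(1+\beta e^{3r})Me^{-4\beta e^r}\le3re^{-7r}<e^{-30}.$$

Here we used $(1+\beta e^{3r})e^{-\beta e^r}\le e^{2r}$ and $Me^{-3\beta e^r}\le e^{-9r}$.

By the Jacobi equation, $DH$ equals $C(X)+S(X)\nabla X$ followed by parallel transport, where

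$$C(X)=\sum_{n\ge0}\frac{(|X|^2I-XX^\top)^n}{(2n)!},\qquad S(X)=\sum_{n\ge0}\frac{(|X|^2I-XX^\top)^n}{(2n+1)!}.$$

On $|X|\le2$ both maps are 8-Lipschitz, and $\|S\|\le2$. The expression for $DH$ vanishes when $X$ is replaced by $X_0$, because $\mathrm{Exp}_vX_0$ is constant. Since $\|\nabla X_0\|\le2$,

$$\|DH\|\le24|E|+2\|\nabla E\|<\tfrac12 .$$

Thus $H$ contracts the convex set $B_\mu$. This proves part 2, and shows that each fixed point has index $+1$.

**Step 6: degree and entropy.** The shell is $S^{d-1}\times I$ with $I=[r/2,5r]$. Let $H$ act on its homology in dimension $d-1$ as multiplication by $m$. The Lefschetz–Hopf formula gives

$$1+(-1)^{d-1}m=M,\qquad\text{so}\qquad|m|=M-1 .$$

Regard $I$ as an arc of a circle $S^1$. Let $I'\subset\operatorname{int}I$ be a closed interval containing all radii of $H(\mathcal A)$. Choose a smooth map $\chi:S^1\to I$ that is the identity on $I'$. Then $\tilde H(z,t)=H(z,\chi(t))$ is a $C^\infty$ self-map of the closed manifold $S^{d-1}\times S^1$. It multiplies the nonzero class of $S^{d-1}$ by $m$. Yomdin's theorem gives $h(\tilde H)\ge\log(M-1)$.

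The image of $\tilde H$ lies in $S^{d-1}\times I'$, where $\tilde H=H$. Hence $h(H|_{\mathcal A})\ge\log(M-1)$. The basins are open, so $J$ is compact, and $H(J)\subset J$. Every invariant measure is carried by $J$ and the $M$ fixed points. The entropy bound therefore holds on $J$.

Finally, the Lefschetz numbers $1+(-1)^{d-1}m^n$ of $H^n$ are unbounded. With finitely many periodic points, they would be bounded by the theorem of Shub and Sullivan. All periodic points in $\mathcal A$ other than the $M$ fixed points lie in $J$. ∎

### D.2 Proof of Proposition 4.5

**An exact formula.** Define

$$b=\sum_\mu w_\mu\rho_\mu\coth\rho_\mu,\qquad y=\frac1b\sum_\mu\frac{w_\mu\rho_\mu}{\sinh\rho_\mu}\,\xi_\mu,\qquad\tau=-\langle y,y\rangle .$$

Since $\mathrm{Log}_v\xi=\frac{\rho}{\sinh\rho}(\xi-v\cosh\rho)$, we have $X=b(y-v)$ and $\langle y,v\rangle=-1$. Hence $g:=|X|=b\sqrt{1-\tau}$. The formula for the exponential map gives

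$$K^\eta_w(v)=\frac{\sinh(\eta g)}{\sqrt{1-\tau}}\Big(y-\frac{\tau}{1+\sqrt{1-\tau}}\,v\Big)+e^{-\eta g}v.\tag{D.5}$$

**Passing to the limit.** Put $\hat z=(1,z)$, $\hat\zeta_\mu=(1,\zeta_\mu)$ and $c_\mu=1-z\cdot\zeta_\mu$. The $c_\mu$ are bounded away from zero on $Q$. Set

$$P=\sum_\mu\frac{w_\mu}{c_\mu}\hat\zeta_\mu,\qquad N=P+\tfrac12\langle P,P\rangle\hat z,\qquad\lambda=\sum_\mu w_\mu\log\frac{c_\mu}2 .$$

Consider the vector of parameters

$$\epsilon=\Big(e^{-2t},\ e^{-2r},\ e^{-2t^+},\ \frac1{t+r},\ (t+r)e^{-2t}\Big).$$

Both $\epsilon$ and $\partial_t\epsilon$ tend to zero uniformly. Write $A\simeq A_0$ if $A$ can be expressed as a smooth function of $(z,w,\epsilon)$ near $\epsilon=0$, with value $A_0$ at $\epsilon=0$. Such a relation implies the required $C^1$ convergence.

We have $2e^{-t}v\simeq\hat z$ and $2e^{-r}\xi_\mu\simeq\hat\zeta_\mu$. So $4e^{-t-r}\cosh\rho_\mu\simeq c_\mu$, and $\coth\rho_\mu-1$ is $e^{-2t}e^{-2r}$ times a smooth function. Using $\rho=\log\big((1+\tanh\rho)\cosh\rho\big)$, we obtain in turn

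$$\rho_\mu-t-r\simeq\log\frac{c_\mu}2,\qquad b-t-r\simeq\lambda,\qquad\frac{\rho_\mu}b\simeq1,$$

$$e^ty\simeq2P,\qquad e^{2t}\tau\simeq-4\langle P,P\rangle,\qquad b\tau\simeq0,\qquad g-t-r\simeq\lambda .$$

It follows that $e^{-\eta(t+r)}\sinh(\eta g)\simeq e^{\eta\lambda}/2$, and that $e^t$ times the bracket in (D.5) is $\simeq2N$. The last term of (D.5) satisfies

$$e^{-t^+}e^{-\eta g}v=e^{-2t^+}e^{-\eta(g-t-r)}e^{-t}v\simeq0 .$$

Therefore

$$e^{-t^+}K^\eta_w(v)\simeq e^{\eta\lambda}N.\tag{D.6}$$

**Identifying the limit.** The null vectors $n$ with $\langle n,\hat z\rangle=-1$ are exactly the vectors $(1,\zeta)/(1-z\cdot\zeta)$ with $\zeta\in S^{d-1}\setminus\{z\}$. The component of such a vector in $z^\perp\subset\mathbb R^d$ is $\pi_z(\zeta)$.

Since $\langle P,\hat z\rangle=-1$, the vector $N$ is null and $\langle N,\hat z\rangle=-1$. Its component in $z^\perp$ is $\sum_\mu w_\mu\pi_z(\zeta_\mu)$. Thus $N=N_0\,(1,R_w(z))$ with $N_0>0$. Now (D.6) proves the proposition, with $U_w(z)=\eta\lambda+\log(2N_0)$. ∎

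### D.3 Proof of Theorem 4.6

Order the directions counterclockwise, with indices modulo $M$. Let $m_j$ be the midpoint of the counterclockwise arc from $\zeta_j$ to $\zeta_{j+1}$. At $m_j$, exactly these two pattern directions are nearest. Every direction other than the midpoints has a unique nearest one.

Let $w^j(\ell)$ be the probability vector supported on $\{j,j+1\}$ with $w_{j+1}/w_j=e^\ell$. Put $\Theta_j(\ell)=R_{w^j(\ell)}(m_j)$. By Definition 4.4, $\Theta_j$ is a diffeomorphism from $\mathbb R$ onto the open arc between $\zeta_j$ and $\zeta_{j+1}$ that avoids $m_j$. This arc contains every $m_k$ with $k\ne j$. Fix $L$ such that, for every $j$, the arc $\Theta_j((-L,L))$ already contains these points.

For a query with angle $\theta$ near $m_j$, put

$$\ell=\log\frac{w_{j+1}(v)}{w_j(v)}=\beta\,|\zeta_{j+1}-\zeta_j|\sinh t\,\sinh r\,\sin(\theta-m_j).\tag{D.7}$$

Solve this for $\theta=\theta_j(\ell,t)$ near $m_j$. Let $W_j$ be the layer with coordinates $(\ell,t)\in[-L,L]\times I$. For large $r$, the layers are disjoint from one another and from the balls $B_\mu$.

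**Step 1: undecided queries stay in the layers.** Fix $\varepsilon>0$. Suppose the direction of $v\in\mathcal A$ is at least $\varepsilon$ from every $m_j$, and let $\zeta_\mu$ be nearest. Then $1-w_\mu\le M\exp(-c_\varepsilon\beta\sinh t\sinh r)$ for some $c_\varepsilon>0$. By (D.4), $H(v)\in B_\mu$ for large $r$.

Consequently each $v\in J$ has direction $m_j+o(1)$ for some $j$, uniformly as $r\to\infty$. Its weights outside $\{j,j+1\}$ are $o(1)$. By Proposition 4.5, $H(v)$ has direction $\Theta_j(\ell)+o(1)$, uniformly in $\ell\in\mathbb R$. Since $H(v)\in J$, this direction is also $m_k+o(1)$ for some $k$. This forces $k\ne j$ and $|\ell|<L$. Thus each orbit in $J$ visits layers $W_{j_0},W_{j_1},\dots$ with $(j_n)\in\Sigma$.

**Step 2: one transition.** By (D.7), $\theta_j\to m_j$ in $C^1$ in the coordinates $(\ell,t)$. Also $w(v)\to w^j(\ell)$ in $C^1$ on $W_j$. Indeed, each remaining log-ratio $\log(w_\nu/w_j)$ is at most $-ce^{t+r}$ for some $c>0$, and has derivatives $O(e^{t+r})$.

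By Proposition 4.5, the angle and radius of $H(v)$ therefore satisfy

$$\theta'=\Theta_j(\ell)+o(1),\qquad t'=r+U_{w^j(\ell)}(m_j)+o(1)\qquad\text{in }C^1.$$

Fix $k\ne j$, $\ell'\in[-L,L]$ and $t\in I$. The image lies in $W_k$ with first coordinate $\ell'$ exactly when

$$\theta'(\ell,t)-\theta_k\big(\ell',t'(\ell,t)\big)=0,$$

where angles are measured on the circle cut at $m_j$. The left side converges in $C^1$ to $\Theta_j(\ell)-m_k$. This limit changes sign on $[-L,L]$, has nonzero derivative, and does not depend on $(\ell',t)$.

So for large $r$ there is a unique solution $\ell\in[-L,L]$. By implicit differentiation, all first derivatives of the map

$$\Phi_{jk}:(\ell',t)\longmapsto(\ell,t')$$

tend to zero uniformly. Fix $r$ so large that each $\Phi_{jk}$ is $(1/M)$-Lipschitz in the maximum norm.

**Step 3: itineraries.** Orbits with itinerary $(j_n)$ are exactly the solutions of

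$$(\ell_n,t_{n+1})=\Phi_{j_nj_{n+1}}(\ell_{n+1},t_n).\tag{D.8}$$

The right side defines a contraction in the supremum norm on sequences in $[-L,L]\times I$. Hence (D.8) has a unique solution in each of three settings:

- a one-sided itinerary, with $t_0$ given;
- a finite itinerary $j_0,\dots,j_n$, with $t_0$ and $\ell_n$ given;
- a two-sided itinerary.

Iterating the Lipschitz bound shows that two solutions sharing $t_0$ and $j_0,\dots,j_n$ have values of $\ell_0$ within $CM^{-n}$, where $C$ is independent of $n$. Likewise, two-sided solutions sharing $j_{-n},\dots,j_n$ are within $CM^{-n}$ at time zero.

An orbit that stays in the layers belongs to $J$. With Step 1, this gives a continuous bijection $\Sigma\times I\to J$. It is a homeomorphism by compactness, which proves part 1.

Every point of $\bigcap_nH^n(J)$ has a two-sided orbit in $J$. So this set, which carries all invariant measures on $J$, is a factor of the two-sided shift. That shift has entropy $\log(M-1)$. Together with Theorem 4.2, this proves part 2.

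At each radius, $J$ is covered by $M(M-1)^n$ intervals of length $CM^{-n}$ in the coordinate $\ell$. Hence $J$ has area zero.

**Step 4: the common boundary.** The directions strictly nearest to $\zeta_\mu$ form the open arc from $m_{\mu-1}$ to $m_\mu$. For each $j$, the open arc $\Theta_j((-L,L))$ contains an endpoint of it. So there is $\ell_{j\mu}\in(-L,L)$, independent of $r$, such that $\Theta_j(\ell_{j\mu})$ is strictly nearest to $\zeta_\mu$. By Steps 1 and 2, for large $r$ every point of $W_j$ with $\ell=\ell_{j\mu}$ recalls $\mu$.

Given $v\in J$, keep its radius and its symbols $j_0,\dots,j_n$, and solve (D.8) with $\ell_n=\ell_{j_n\mu}$. The resulting query recalls $\mu$, and it tends to $v$ as $n\to\infty$. Thus $J$ lies in the boundary of every basin. The reverse inclusion holds because the basins are open and disjoint. ∎

### D.4 Proof of Theorem 4.8

**Part 1.** The hypothesis implies $M\ge3$. Put $F_r(v)=\frac12\sum_\mu p_\mu\rho_\mu^2$. Locally uniformly in $v$,

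$$\frac{F_r(v)-r^2/2}{r}\ \longrightarrow\ F_\infty(v)=\sum_\mu p_\mu\log\big(-\langle v,\hat\zeta_\mu\rangle\big).$$

The Hessian of $F_\infty$ is $\sum_\mu p_\mu(I-e_\mu e_\mu^\top)$, where $e_\mu$ is the unit vector at $v$ toward the boundary point $\zeta_\mu$. It is positive definite, since three distinct unit vectors cannot all be parallel. Along every ray, $F_\infty$ has asymptotic slope at least $1-2\max_\mu p_\mu>0$. So $F_\infty$ has a unique minimizer $\xi^*_\infty$. Convexity of $F_r$ then gives $\xi^*_r\to\xi^*_\infty$.

By (G3),

$$DT(\xi^*_r)=I-\eta\operatorname{Hess}F_r(\xi_r^*)=-\eta r\operatorname{Hess}F_\infty(\xi^*_\infty)+o(r).$$

For large $r$ this derivative expands every vector. A convergent orbit must tend to the unique fixed point $\xi_r^*$, and must therefore hit it exactly. Each $T^n$ is real analytic and nonconstant, so the preimage of $\xi^*_r$ under $T^n$ has measure zero. A countable union proves part 1.

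**Part 2.** The map $R_p$, the point $\xi^*_\infty$ and the measure $\omega$ are equivariant under isometries. To analyze them, we may put $\xi^*_\infty$ at the center of the unit disk. Then $\sum_\mu p_\mu\zeta_\mu=0$ and $\omega$ is uniform. Define

$$G(z)=\sum_\mu p_\mu\frac{\zeta_\mu+z}{\zeta_\mu-z},\qquad B(z)=\frac1z\cdot\frac{G(z)-1}{G(z)+1}.$$

Equation (4.1) gives $R_p=1/B$. The function $G$ has degree $M$, has positive real part in the disk, and is imaginary on the circle away from its poles. Also $G(0)=1$ and $G'(0)=0$. Hence $B$ is a Blaschke product of degree $M-1\ge2$ with $B(0)=0$.

On the circle $R_p=\overline B$. By the mean value property $\int B^k\,d\omega=0$ for $k\ge1$, so $R_p$ preserves $\omega$. The second iterate $R_p^{\circ2}$ is a Blaschke product that fixes $0$ and is not a rotation. By Schwarz's lemma, its iterates tend to $0$ locally uniformly in the disk. So for each $k\ge1$, every Fourier coefficient of $(R_p^{\circ2n})^k$ tends to zero. This shows that $R_p^{\circ2}$ is mixing, and hence that $R_p$ is ergodic.

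For all but countably many $z$, the $R_p$-orbit of $z$ avoids the $\zeta_\mu$. For such $z$, induction using (4.2) gives $z_i^{(r)}\to R_p^{\circ i}(z)$ for each $i$. Birkhoff's theorem, applied to a countable dense set of functions $\varphi$, completes the proof. ∎

### D.5 Proof of Theorem 4.9

**Choosing the patterns.** Take a complex coordinate on the sphere in which all $a_j$ are finite. For $\zeta\in\mathbb C\setminus\{a_1,\dots,a_k\}$, define

$$\Gamma(\zeta)=\big((\zeta-a_j)^{-1},\ (\zeta-a_j)^{-2}\big)_{j=1}^k\in\mathbb C^{2k}.$$

Composing $\Gamma$ with a nonzero real linear functional gives the real part of a rational function with a pole. This is unbounded above. So the image of $\Gamma$ lies in no half-space, and its convex hull is all of $\mathbb C^{2k}\cong\mathbb R^{4k}$.

By Carathéodory's theorem, there are $M\le4k+1$ points $\zeta_\mu$ and positive weights $p_\mu$ summing to one such that, for every $j$,

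$$\sum_\mu\frac{p_\mu}{\zeta_\mu-a_j}=\frac1{a_{f(j)}-a_j},\qquad\sum_\mu\frac{p_\mu}{(\zeta_\mu-a_j)^2}=\frac1{(a_{f(j)}-a_j)^2}.$$

The right sides are finite because $f(j)\ne j$. Put $\psi(z)=\sum_\mu p_\mu/(\zeta_\mu-z)$. Then $R_p=z+1/\psi$ and $R_p'=1-\psi'/\psi^2$. Hence $R_p(a_j)=a_{f(j)}$ and $R_p'(a_j)=0$.

**Passing to finite radius.** Choose disjoint closed disks $\Delta_j$ centered at the $a_j$, with a common small radius. We require that they avoid the $\zeta_\mu$, that $\Delta_j$ lies within $\varepsilon$ of $a_j$, and that $|R_p'|\le1/4$ on them. Let $C\ge1$ bound $|U_p|$ and $|\nabla U_p|$ on these disks. In the coordinates $(z,u)$, set

$$V_j=\Delta_j\times[-2C/\eta,\ 2C/\eta].$$

The limit map (4.2) sends $V_j$ into the interior of $V_{f(j)}$. In the norm $|dz|+|du|/(4C)$, its derivative has norm at most $\max(1/2,\,1-\eta)<1$.

By Proposition 4.5, for large $r$ the map $T$ also sends $V_j$ into the interior of $V_{f(j)}$, and it contracts each of these convex coordinate sets. Apply Banach's theorem to the return map along each cycle of $f$. This gives an attracting periodic orbit. Its period equals the length of the cycle, because the $V_j$ are disjoint. Every orbit of $f$ enters a cycle, so every orbit in $\bigcup_jV_j$ tends to one of these periodic orbits.

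**Recall.** Take $\eta=1$. Approximate the $p_\mu$ by fractions $n_\mu/M'$ with $\sum_\mu n_\mu=M'$. Replace each $\zeta_\mu$ by $n_\mu$ distinct nearby directions, each of weight $1/M'$. By the formulas of Appendix D.2, this changes the limit map arbitrarily little in $C^1$ on $\bigcup_jV_j$. The inclusions and the contraction therefore hold for the equal-weight decoder at all large $r$.

That decoder is $H$ at $\beta=0$. For fixed $r$, the map $H$ depends smoothly on $\beta$. Both properties thus persist on the compact sets $V_j$ for all small $\beta>0$. ∎
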